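# Local Cancellation in Optimistic Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic regret minimizers solve zero-sum games quickly because a negative term in one player's regret bound cancels the other player's prediction error. Stable-predictive CFR gives this term up, on the grounds that its updates are local. It also has an unusual feature: the prediction at a decision node is computed from the decisions that the node's subtree is about to play. We ask what these predictions tell the node, and show that they tell it enough to recover the cancellation. We give a closed-form local rule, with one stepsize for the whole tree, that satisfies the same regret inequality as optimistic multiplicative weights over all pure strategies, up to absolute constants. In a zero-sum game with $V_{\mathcal X}$ and $V_{\mathcal Y}$ pure strategies, its equilibrium gap after $T$ iterations is at most $(40\ln(V_{\mathcal X}V_{\mathcal Y})+4)/T$, whatever the depth. We also show that these predictions cannot be replaced by past losses. Cancellation on every time window costs $O(\log T)$ regret with them and $\Theta(T^{1/3})$ without them, already on a tree with four leaves.

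## 1 Introduction

Counterfactual regret minimization (CFR) (Zinkevich et al., 2007) solves extensive-form games by placing a separate learner at each decision node. Farina, Kroer, Brown and Sandholm (2019), henceforth FKBS, made these learners optimistic and improved the convergence rate from $O(T^{-1/2})$ to $O(T^{-3/4})$. In matrix games optimism gives $O(T^{-1})$, through the negative term of the RVU inequality (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). FKBS identify locality as the obstacle to such a term. They rely on stability instead, with stepsizes that shrink exponentially with depth.

They also point out that their predictions use "future" decisions. To predict its next counterfactual loss, a node evaluates the predicted loss vector under the *new* strategy of its subtree. In their analysis this serves to keep prediction errors small. In this paper we ask whether it also gives the node information that past losses do not, and what that information is worth.

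When the prediction is the previous loss vector, a node sees that vector evaluated twice, before and after its subtree updates. The difference measures how far the subtree has moved. We use this to prove two results.

- **Cancellation can be achieved locally (Theorem 1).** A rule that uses only the inputs of FKBS satisfies the RVU inequality over the whole strategy space, with parameters $(\ln V/\eta+2,\ 4\eta,\ 1/(6\eta))$. Here $V$ is the number of reduced pure strategies, and any stepsize $\eta\le 1/40$ works on every tree.
- **Future decisions matter (Theorem 2).** If the inequality must hold on every time window, its additive constant can be $O(\log T)$ with these predictions. It is $\Omega(T^{1/3})$ for every deterministic CFR algorithm whose nodes see only past counterfactual losses.

Several fast rates for CFR have appeared since FKBS. Farina et al. (2023) obtain $O(\log T/T)$ using inner fixed-point iterations. Zhang, Anagnostides and Sandholm (2025) obtain $O(1/T)$ in games with a fully mixed equilibrium. One can also treat each decision node as a player and apply the polylogarithmic or constant regret bounds for general-sum games (Daskalakis et al., 2021; Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026; Ha and Luo, 2026).

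That last route pays one regret term for each node that a pure strategy reaches. With $D$ such nodes, $N$ nodes in total and at most $n$ actions per node, the bound of Soleymani and Piliouras gives a gap of $O(D\sqrt N\log n/T)$. Since $\ln V\le D\ln n$, we save at least a factor of order $\sqrt N$. On a chain of $D$ stop-or-continue decisions we have $\ln V=\ln(D+1)$, and the saving is exponential.

To our knowledge, the rate $O(\ln V/T)$ was known only outside CFR, through kernelized multiplicative weights or, equivalently, dilated entropy (Farina et al., 2022; Bai et al., 2022; Fan et al., 2024). Those methods also run node by node, but they pass *regularized* subtree values up the tree (Farina, Kroer and Sandholm, 2019). Our result shows that plain expected values suffice.

Two earlier ideas enter the construction. The first is the quadratic correction to multiplicative weights (Cesa-Bianchi et al., 2007; Steinhardt and Liang, 2014; Chen et al., 2021). The second comes from online ensembles, where a master algorithm penalizes base learners for moving (Zhang et al., 2022; Yan et al., 2023). Such a master observes the base learners' decisions, whereas a CFR node has to infer their movement from values. Our main technical contribution is a function of those values that composes through the tree without losing a factor at any level.

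**Notation.** We write $|z|$ for the coordinatewise absolute value of a vector, and $\mathrm{KL}$ for relative entropy. Logarithms are natural, and $0/0=0$.

## 2 Sequential Decision Making and Counterfactual Values

A sequential decision process is a finite tree with decision nodes $\mathcal J$ and root $r\in\mathcal J$. Taking action $a\in A_j$ at $j$ leads to an observation node $ja$, whose children form a possibly empty set $\mathcal C_{ja}\subseteq\mathcal J$. Loss vectors have one coordinate for each $ja$. Every player in a game with perfect recall faces such a process, once a dummy first action is added.

The pure strategies of the subtrees are
$$U_{ja}=\prod_{i\in\mathcal C_{ja}}U_i,\qquad U_j=\bigsqcup_{a\in A_j}U_{ja}.$$
We identify $u\in U_v$ with the indicator vector of the observation nodes that it reaches, including $v$ if $v$ is one. Let $V_v=|U_v|$ and $V=V_r$.

A behavioral strategy $\hat x$ gives a distribution $\hat x_j$ on each $A_j$. It induces distributions $P_v$ on $U_v$: the distribution $P_{ja}$ is the product of the $P_i$ over $i\in\mathcal C_{ja}$, and $P_j(u)=\hat x_{ja}P_{ja}(u)$ for $u\in U_{ja}$. We write $P=P_r$. The sequence form of $\hat x$ is $x=\mathbb E_{u\sim P}[u]$.

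The *value* of a vector $\ell$ at node $v$ is $\mathrm{val}_v(\ell;\hat x)=\mathbb E_{u\sim P_v}\langle\ell,u\rangle$. It obeys
$$\mathrm{val}_{ja}=\ell_{ja}+\sum_{i\in\mathcal C_{ja}}\mathrm{val}_i,\qquad \mathrm{val}_j=\sum_{a\in A_j}\hat x_{ja}\,\mathrm{val}_{ja}.\tag{1}$$

### 2.1 Norms for the Sequence Form

Following Fan et al. (2024), let
$$\|\ell\|_{*,v}=\max_{u\in U_v}\langle|\ell|,u\rangle,\qquad \|\ell\|_*=\|\ell\|_{*,r},$$
and let $\|\cdot\|$ be the norm dual to $\|\cdot\|_*$. We use two immediate facts. First, $\|x-x'\|\le\|P-P'\|_1$ for any two strategies. Second, $\langle|\ell|,|z|\rangle\le\|\ell\|_*\|z\|$, so in particular no coordinate of $|z|$ exceeds $\|z\|$.

All loss vectors below are *admissible*, meaning that $\ell\ge0$ and $\|\ell\|_*\le1$. This holds in every game whose terminal losses have been scaled to $[0,1]$.

## 3 Regret Minimizers with Cancellation

In round $t$ the learner plays $x^t$ and then observes $\ell^t$. We set $\ell^0=0$. For a window $I=\{s,\dots,s'\}$, define the regret, the loss variation and the movement by
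$$R^I=\max_{u\in U_r}\sum_{t\in I}\langle\ell^t,x^t-u\rangle,\qquad \mathrm{Var}^I=\sum_{t=s+1}^{s'}\|\ell^t-\ell^{t-1}\|_*^2,\qquad \mathrm{Mov}^I=\sum_{t=s+1}^{s'}\|x^t-x^{t-1}\|^2.$$

**Definition 1** (after Syrgkanis et al., 2015). Let $\alpha\ge0$ and $\beta,\gamma>0$. An algorithm is *$(\alpha,\beta,\gamma)$-RVU on $I$* if, for all admissible losses,
$$R^I\le\alpha+\beta\,\mathrm{Var}^I-\gamma\,\mathrm{Mov}^I.$$

The last term is the cancellation term. Stable-predictivity omits it and bounds each step $\|x^{t+1}-x^t\|$ instead.

### 3.1 Relationship with Zero-Sum Games

Scale a two-player zero-sum game so that the two terminal losses lie in $[0,1]$ and sum to one. The expected losses are then $x^\top M_1y$ and $x^\top M_2y=1-x^\top M_1y$, with nonnegative matrices $M_1,M_2$. In self-play the players observe $M_1y^t$ and $M_2^\top x^t$. The gap of the average strategies over $T$ rounds is
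$$\xi=\max_y\bar x^\top M_1y-\min_x x^\top M_1\bar y=\frac{R_{\mathcal X}+R_{\mathcal Y}}{T}\ge0.$$
The following argument is standard.

**Lemma 1.** *Suppose the players are $(\alpha_{\mathcal X},\beta,\gamma)$-RVU and $(\alpha_{\mathcal Y},\beta,\gamma)$-RVU on $\{1,\dots,T\}$, with $\beta<\gamma$. Then*
$$T\xi\le\alpha_{\mathcal X}+\alpha_{\mathcal Y},\qquad R_{\mathcal X}\le\alpha_{\mathcal X}+\frac{\beta}{\gamma-\beta}(\alpha_{\mathcal X}+\alpha_{\mathcal Y}).$$

*Proof.* For each pure strategy $u$ of the first player, $M_1^\top u$ is admissible for the second. Hence $\|M_1z\|_*\le\max_u\langle M_1^\top u,|z|\rangle\le\|z\|$. This gives $\mathrm{Var}_{\mathcal X}\le\mathrm{Mov}_{\mathcal Y}$, and symmetrically $\mathrm{Var}_{\mathcal Y}\le\mathrm{Mov}_{\mathcal X}$. Adding the two RVU inequalities,
$$0\le T\xi\le\alpha_{\mathcal X}+\alpha_{\mathcal Y}-(\gamma-\beta)(\mathrm{Mov}_{\mathcal X}+\mathrm{Mov}_{\mathcal Y}).$$
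This proves the first claim and bounds $\mathrm{Mov}_{\mathcal Y}$. The second follows from $R_{\mathcal X}\le\alpha_{\mathcal X}+\beta\,\mathrm{Mov}_{\mathcal Y}$. ∎

## 4 CFR as a Restriction on Information

With the previous loss vector as the global prediction, the counterfactual losses and predictions of FKBS are
$$\hat\ell^t_{ja}=\mathrm{val}_{ja}(\ell^t;\hat x^t),\qquad \hat m^t_{ja}=\mathrm{val}_{ja}(\ell^{t-1};\hat x^t).$$
The vector $\hat m_j^t$ involves only decisions strictly below $j$. It is therefore available to $j$ if the nodes decide from the leaves upward.

**Definition 2.** An algorithm is *local* if each $\hat x_j^t$ is a deterministic function of $\hat\ell_j^1,\dots,\hat\ell_j^{t-1}$ and $\hat m_j^1,\dots,\hat m_j^t$. It is *stale* if these functions do not use the vectors $\hat m_j$. The functions may depend on the tree, the node and the horizon.

Stale algorithms include vanilla CFR, and every optimistic variant that predicts $\hat\ell^t_j$ from earlier counterfactual losses at $j$.

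### 4.1 Example: Local Optimism Alone Does Not Cancel

Let $\mathcal T_4$ be the tree whose root has two actions, each leading to one decision node with two terminal actions. Run the algorithm of FKBS on it, using entropy-regularized optimistic follow-the-regularized-leader with any fixed positive stepsizes.

Let $z^t$ be the probability of the first child, and $\pi^t$ that child's probability of its first action. Give its two leaves the losses $\frac12+\lambda_t(1-\pi^t)$ and $\frac12-\lambda_t\pi^t$, where $\lambda_t$ alternates between $1/L$ and $-1/L$ every $L\ge2$ rounds. Give the other two leaves loss $\frac12$.

The root always receives $(\frac12,\frac12)$. Hence $z^t$ stays bounded away from zero, and the regret against the second child is zero. The logit of $\pi^t$ is proportional to $\lambda_{t-1}+\sum_{s<t}\lambda_s$, so it is bounded and $|\pi^t-\pi^{t-1}|=\Theta(1/L)$. If $x_1,x_2$ are the sequence-form coordinates of the first two leaves, then
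$$z^t(\pi^t-\pi^{t-1})=(1-\pi^{t-1})(x_1^t-x_1^{t-1})-\pi^{t-1}(x_2^t-x_2^{t-1}).$$
Over $T$ rounds we therefore have $\mathrm{Mov}=\Omega(T/L^2)$, while $\mathrm{Var}=O(T/L^3)$ and $R\ge0$. Taking $L$ and then $T$ large violates RVU for any fixed $(\alpha,\beta,\gamma)$.

The first child earns negative regret by moving, but this does not help against a comparator that never visits it. Our rule makes the root shift weight away from a moving child even when the counterfactual losses are tied.

## 5 Counterfactual Regret Minimization with Cancellation

### 5.1 Choice of the Local Update

Define
$$H(f,g)=\frac78\,g+\frac{f^2}{8g},\qquad \Psi(f,g,e)=H(f,g)+e+3e^2.$$
Each node starts from $\hat x^1_{ja}=V_{ja}/V_j$, which makes $P^1$ uniform. It then updates by
$$q_{ja}\ \propto\ \hat x^t_{ja}\exp\Big(-\Psi\big(\eta\hat\ell^t_{ja},\ \eta\hat m^{t+1}_{ja},\ \eta(\hat\ell^t_{ja}-\hat m^t_{ja})\big)\Big),\qquad \hat x_j^{t+1}=(1-\delta)q_j+\delta\hat x^1_j.\tag{2}$$
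Throughout, $0<\eta\le1/40$ and $0\le\delta\le1/(300|\mathcal J|)$. Our main algorithm has $\delta=0$. Positive $\delta$ is the fixed-share step of Herbster and Warmuth (1998), and is used only in Section 6.

All strategies are fully mixed, so the first two arguments of $\Psi$ vanish together and (2) is well defined. The algorithm is local, and an iteration takes time linear in the size of the tree.

**Observation.** *We have $H(f,g)=g+\frac14(f-g)+\frac{(f-g)^2}{8g}$. In (2), $f-g$ is $\eta$ times the amount by which the subtree has just improved against $\ell^t$. Each action is thus charged about a quarter of its subtree's latest improvement. In a matrix game $f=g$, and (2) is optimistic multiplicative weights with a quadratic correction.*

**Theorem 1.** *On every sequential decision process, algorithm (2) with $\delta=0$ satisfies, for every $T$ and $I=\{1,\dots,T\}$,*
$$R^I\le\frac{\ln V}{\eta}+2+4\eta\,\mathrm{Var}^I-\frac1{6\eta}\,\mathrm{Mov}^I.$$
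*It is also stable: $\|x^{t+1}-x^t\|\le7\eta$ for all $t$.*

### 5.2 Proof of Correctness

Fix a round $t$, and put $h=\eta\ell^t$ and $d=\eta(\ell^t-\ell^{t-1})$. For each node $v$, let
$$f_v=\mathrm{val}_v(h;\hat x^t),\quad g_v=\mathrm{val}_v(h;\hat x^{t+1}),\quad e_v=\mathrm{val}_v(d;\hat x^t),\quad \nu_v=\|d\|_{*,v}.$$
Admissibility gives $f_v,g_v\in[0,\eta]$, $|e_v|\le\min\{\eta,\nu_v\}$ and $\nu_v\le2\eta$. Write $\Psi_v=\Psi(f_v,g_v,e_v)$, so that the exponent in (2) is $-\Psi_{ja}$. Let $N_v$ be the number of decision nodes in the subtree rooted at $v$.

We prove by induction from the leaves that every node $v$ satisfies
$$\ln\frac{P_v^{t+1}(u)}{P_v^t(u)}+\langle h+d,u\rangle\ \ge\ \Psi_v-3\nu_v^2-3\delta N_v\qquad\text{for all }u\in U_v.\tag{3}$$

We first record a consequence. Since $\Psi_v\ge-\eta$ and $\langle h+d,u\rangle\le2\eta$, inequality (3) at $v$ implies
$$P_v^{t+1}\ge e^{-3\eta-12\eta^2-3\delta|\mathcal J|}\,P_v^t,\qquad\text{and hence}\qquad f_v\le1.1\,g_v.\tag{4}$$
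The second part uses $h\ge0$ and $3\eta+12\eta^2+3\delta|\mathcal J|\le0.0925<\ln1.1$.

The induction needs one inequality on the simplex, which we prove in the appendix. Note that $g$ is averaged under the new distribution, and $f$ and $e$ under the old one.

**Lemma 2.** *Let $p$ be a positive probability vector, and suppose $0\le g_a\le\eta$, $0\le f_a\le1.1g_a$ and $|e_a|\le\eta$ for every $a$. Put $\Psi_a=\Psi(f_a,g_a,e_a)$ and*
$$S=-\ln\sum_ap_a\exp(-\Psi_a),\qquad q_a=p_a\exp(S-\Psi_a).$$
*Let $\bar f=\langle f,p\rangle$, $\bar g=\langle g,q\rangle$ and $\bar e=\langle e,p\rangle$. Then $\bar f\le1.2\,\bar g$ and $S\ge\Psi(\bar f,\bar g,\bar e)$.*

**Lemma 3.** *Let $k$ be an observation node. If (3) holds at every $i\in\mathcal C_k$, then it holds at $k$.*

*Proof.* By (1), with all sums over $i\in\mathcal C_k$,
$$(f_k,g_k,e_k,\nu_k)=(h_k,h_k,d_k,|d_k|)+\sum_i(f_i,g_i,e_i,\nu_i).$$
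The function $f^2/g$ is subadditive by the Cauchy–Schwarz inequality, and $H(h_k,h_k)=h_k$. Therefore
$$H(f_k,g_k)\le h_k+\sum_iH(f_i,g_i).$$
Expanding the squares and using $|e_i|\le\nu_i$ in the cross terms gives
$$e_k^2-\sum_ie_i^2\le\nu_k^2-\sum_i\nu_i^2.$$
Together these yield
$$\Psi_k-3\nu_k^2\le h_k+d_k+\sum_i(\Psi_i-3\nu_i^2).$$
The left side of (3) at $k$ equals $h_k+d_k$ plus the sum of the left sides at the children, and $N_k=\sum_iN_i$. The claim follows. The argument includes the base case $\mathcal C_k=\emptyset$. ∎

**Lemma 4.** *Let $j$ be a decision node. If (3) holds at $ja$ for every $a\in A_j$, then it holds at $j$.*

*Proof.* By (4), Lemma 2 applies to $p=\hat x_j^t$ and the triples $(f_{ja},g_{ja},e_{ja})$. Its vector $q$ is the $q_j$ of (2), and (1) gives $\bar f=f_j$ and $\bar e=e_j$.

The mixing step gives $(1-\delta)\bar g\le g_j\le\bar g+\delta\eta$. Since $f_j^2/\bar g\le1.2\eta$,
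$$\Psi_j\le\Psi(f_j,\bar g,e_j)+\frac78\delta\eta+\frac{\delta}{1-\delta}\cdot\frac{1.2\eta}{8}\le S+\delta.$$
Also $\ln(\hat x^{t+1}_{ja}/\hat x^t_{ja})\ge S-\Psi_{ja}-2\delta$. Adding this to (3) at $ja$, we find for $u\in U_{ja}$ that
$$\ln\frac{P_j^{t+1}(u)}{P_j^t(u)}+\langle h+d,u\rangle\ge\Psi_j-3\nu_{ja}^2-3\delta(N_{ja}+1).$$
Finally, $\nu_{ja}\le\nu_j$ and $N_{ja}+1\le N_j$. ∎

Thus (3) holds at the root. We now use it twice: once to show that the improvement at the root controls the movement, and once to bound the regret.

**Lemma 5.** *For every $t$ and $u\in U_r$,*
$$\begin{aligned}\langle\ell^t,x^{t+1}-u\rangle+\langle\ell^t-\ell^{t-1},x^t-u\rangle\le{}&\frac1\eta\ln\frac{P^{t+1}(u)}{P^t(u)}+4\eta\|\ell^t-\ell^{t-1}\|_*^2\\&-\frac{\|x^{t+1}-x^t\|^2}{6\eta}+\frac{4\delta|\mathcal J|}{\eta}.\end{aligned}$$

*Proof.* Let $G=f_r-g_r=\langle h,x^t-x^{t+1}\rangle$ and $Z=3\nu_r^2+3\delta|\mathcal J|$. Since $H(f_r,g_r)\ge g_r+G/4$, inequality (3) gives
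$$\ln\frac{P^{t+1}(u)}{P^t(u)}\ge\langle h,x^{t+1}-u\rangle+\langle d,x^t-u\rangle+\frac G4-Z.\tag{5}$$
Averaging over $u\sim P^t$ yields $\mathrm{KL}(P^t\|P^{t+1})\le\frac34G+Z$. By Pinsker's inequality,
$$\frac G4-Z\ge\frac13\mathrm{KL}(P^t\|P^{t+1})-\frac43Z\ge\frac16\|x^{t+1}-x^t\|^2-\frac43Z.$$
Substitute this into (5) and divide by $\eta$. ∎

*Proof of Theorem 1.* Sum Lemma 5 over a window $I=\{s,\dots,s'\}$. The left sides add up to
$$\sum_{t\in I}\langle\ell^t,x^t-u\rangle+\langle\ell^{s'},x^{s'+1}-u\rangle-\langle\ell^{s-1},x^s-u\rangle.$$
Each boundary term lies in $[-1,1]$, and the second vanishes if $s=1$. The variation term at $t=s$ is at most $16\eta\le0.4$. The logarithms telescope, so
$$R^I\le\frac1\eta\max_u\ln\frac1{P^s(u)}+c_s+\frac{4\delta|\mathcal J||I|}{\eta}+4\eta\,\mathrm{Var}^I-\frac{\mathrm{Mov}^I}{6\eta},\tag{6}$$
where $c_1=1.4$ and $c_s=2.4$ for $s>1$. Taking $s=1$ and $\delta=0$ proves the regret bound.

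For stability, (4) with $\delta=0$ gives $P^{t+1}\ge(1-3.3\eta)P^t$. Hence $\|P^{t+1}-P^t\|_1\le6.6\eta$. ∎

At $\eta=1/40$ we have $\beta=1/10$ and $\gamma=20/3$, so Lemma 1 applies.

**Corollary 1.** *In any two-player zero-sum extensive-form game with perfect recall and losses in $[0,1]$, let both players run (2) with $\eta=1/40$ and $\delta=0$. Then for every $T$,*
$$\xi\le\frac{40\ln(V_{\mathcal X}V_{\mathcal Y})+4}{T},\qquad R_{\mathcal X}\le41\ln V_{\mathcal X}+\ln V_{\mathcal Y}+3,$$
*and symmetrically for $R_{\mathcal Y}$.*

## 6 Necessity of the Future Decisions

Optimistic projected gradient descent on the whole strategy space is RVU on every window, with constants independent of the horizon. For CFR algorithms, how closely this can be matched depends on whether the predictions $\hat m_j$ are used.

**Theorem 2.** *Consider algorithms that are $(\alpha,\beta,\gamma)$-RVU on every window $I\subseteq\{1,\dots,T\}$.*

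1. *On every tree there is such a local algorithm with $\beta=1/10$, $\gamma=20/3$ and $\alpha=40\ln V+40|\mathcal J|\ln(300|\mathcal J|T)+3$.*
2. *On $\mathcal T_4$, for any fixed $\beta,\gamma>0$, every such stale algorithm has $\alpha=\Omega(T^{1/3})$.*
3. *On any fixed tree, for any fixed $\beta,\gamma>0$, there is such a stale algorithm with $\alpha=O(T^{1/3})$.*

*Proof of 1.* Run (2) with $\eta=1/40$ and $\delta=1/(300|\mathcal J|T)$. Then $P^s(u)\ge\delta^{|\mathcal J|}/V$ for all $s$ and $u$, and $4\delta|\mathcal J||I|/\eta<0.6$. Apply (6). ∎

*Proof of 2.* We force one child to move while hiding from the root which child it is.

Fix $\omega\in(0,\frac12]$ with $8\beta\omega^2\le2^{-13}\gamma$, and let $L=\lceil8(\alpha+\gamma)/\omega\rceil$. Let $\mu_t$ have period $4L$, equal $\omega$ on rounds $1,\dots,L$, equal $-\omega$ on rounds $2L+1,\dots,3L$, and be linear in between. Then $|\mu_t-\mu_{t-1}|\le2\omega/L$.

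In *scenario* $i\in\{1,2\}$, let $x_1^t,x_2^t$ be the sequence-form coordinates of the leaves of child $i$. Give these leaves the losses
$$\tfrac12+\mu_tx_2^t\qquad\text{and}\qquad\tfrac12-\mu_tx_1^t.$$
Give the other two leaves loss $\frac12$, and the root's own coordinates loss zero. Since $x^t$ is determined by earlier losses, this defines an admissible sequence.

Both children have value exactly $\frac12$ in every round. A stale root therefore plays the same sequence in both scenarios. Let $n=\lfloor T/(4L)\rfloor$ be the number of complete periods. Choose $i$ so that the root gives child $i$ probability at least $\frac12$ in the first round of at least $n/2$ of them. Call those periods *good*, and work in scenario $i$.

We have $\|\ell^t-\ell^{t-1}\|_*\le2\omega/L+\omega\|x^t-x^{t-1}\|$. Hence $\mathrm{Var}^I\le8\omega^2|I|/L^2+2\omega^2\mathrm{Mov}^I$, and RVU implies
$$R^I\le\alpha+\frac{\gamma|I|}{2^{13}L^2}-\frac\gamma2\mathrm{Mov}^I\qquad\text{for every window }I.\tag{7}$$

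The regret in round $t$ is $\mu_tx_1^t$ against the second leaf of child $i$, and $-\mu_tx_2^t$ against the first. Apply (7) to the first $L$ rounds of a period. It gives $\omega\sum_tx_1^t\le\alpha+\gamma$, so $x_1^t\le\frac18$ in one of these rounds. Likewise, $x_2^t\le\frac18$ in one of the rounds where $\mu_t=-\omega$.

At the start of a good period, one of $x_1,x_2$ is at least $\frac14$. That coordinate then changes by at least $\frac18$ in fewer than $4L$ steps. By the Cauchy–Schwarz inequality, the period contributes at least $1/(256L)$ to the movement.

If $n\ge1$, apply (7) to the first $4Ln$ rounds. The movement is at least $n/(512L)$. The regret is nonnegative, since the learner's loss equals that of either leaf of the other child. Thus
$$0\le\alpha+\frac{\gamma n}{2^{11}L}-\frac{\gamma n}{2^{10}L}.$$
So $n\le2^{11}L\alpha/\gamma$, which also holds if $n=0$. It follows that $T\le4L(n+1)=O((1+\alpha)^3)$. ∎

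*Proof of 3.* At each node run optimistic projected gradient descent with stepsize $\theta=T^{-1/3}$ and prediction $\hat\ell_j^{t-1}$. Its steps have length $O(\theta)$, and its regret is $O\big(1/\theta+\theta\sum_t\|\hat\ell_j^t-\hat\ell_j^{t-1}\|_2^2\big)$ (Rakhlin and Sridharan, 2013). This bound holds from any starting point of the simplex, and hence on any window.

Regret is at most the sum of the positive parts of the counterfactual regrets (Zinkevich et al., 2007). Moreover, $\|\hat\ell_j^t-\hat\ell_j^{t-1}\|_2=O(\|\ell^t-\ell^{t-1}\|_*+\theta)$ and $\mathrm{Mov}^I=O(\theta^2T)$. Therefore
$$R^I+\gamma\,\mathrm{Mov}^I\le O(1/\theta+\theta^2T)+O(\theta)\,\mathrm{Var}^I.$$
The first term is $O(T^{1/3})$, and for large $T$ the coefficient of $\mathrm{Var}^I$ is at most $\beta$. ∎

The algorithm in part 3 simply absorbs its movement into $\alpha$. Part 2 shows that no stale algorithm improves on this by more than a constant factor. The lower bound uses all windows, and it does not rule out fast convergence of stale algorithms in self-play.

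## 7 Conclusions

The bottom-up predictions of stable-predictive CFR reveal how much each subtree has moved. Charging actions for this movement restores the cancellation term, and gives CFR the $O(\ln V/T)$ rate of dilated-entropy methods with a universal stepsize. Without these predictions, cancellation on all windows has a polynomial cost.

We have not optimized the constants or tested the algorithm experimentally. We also leave open whether a stale algorithm, or a scale-invariant rule in the style of regret matching, can match the depth-independent rate of Corollary 1.

## Appendix A: Proof of Lemma 2

**The update is small.** Let $\rho_a=f_a/g_a\in[0,1.1]$. Then $H(f_a,g_a)=(7+\rho_a^2)g_a/8\in[0,1.03\eta]$. The map $e\mapsto e+3e^2$ sends $[-\eta,\eta]$ onto an interval of length $2\eta$. So all the $\Psi_a$, and with them $S$, lie in an interval of length $3.03\eta<\ln1.08$. Hence
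$$\tau_a:=q_a/p_a\in[1/1.08,\ 1.08].$$
It follows that $\bar f\le1.1\cdot1.08\,\bar g\le1.2\,\bar g$, which is the first claim. Put $\rho=\bar f/\bar g\in[0,1.2]$, and define
$$\chi^2=\sum_ap_a(\tau_a-1)^2,\qquad K=\sum_ap_a(\tau_a-1-\ln\tau_a),\qquad Q=\sum_ap_a(\tau_a-1)\ln\tau_a.$$
For every $\tau>0$,
$$\tau-1-\ln\tau\le\frac{(\tau-1)^2}{2\min\{1,\tau\}},\qquad(\tau-1)\ln\tau\ge\frac{(\tau-1)^2}{\max\{1,\tau\}}.$$
Therefore $K\le0.54\chi^2$ and $Q\ge0.92\chi^2$. Since $\Psi_a=S-\ln\tau_a$, we also have
$$S=\sum_ap_a\Psi_a-K,\qquad Q=\sum_a(p_a-q_a)\Psi_a.\tag{8}$$

**Two exact expansions.** Write $\bar\Psi=\Psi(\bar f,\bar g,\bar e)$, and let
$$B_a=\frac{(\rho_a-\rho)^2g_a}{8}+3(e_a-\bar e)^2,\qquad w_a=\frac{(\rho_a^2-\rho^2)g_a}{8}+(e_a-\bar e)(1+3e_a+3\bar e).$$
Using $f_a=\rho_ag_a$ and $\bar f=\rho\bar g$, direct expansion gives
$$\Psi_a=\bar\Psi+\frac\rho4(f_a-\bar f)+\frac{7-\rho^2}{8}(g_a-\bar g)+(1+6\bar e)(e_a-\bar e)+B_a,\tag{9}$$
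$$\Psi_a=\frac{7+\rho^2}{8}\,g_a+w_a+\bar e+3\bar e^2.\tag{10}$$
Let $\bar B=\sum_ap_aB_a$. Insert (9) into the first identity of (8), and (10) into the second:
$$S-\bar\Psi=\frac{7-\rho^2}{8}\langle g,p-q\rangle+\bar B-K,\qquad Q=\frac{7+\rho^2}{8}\langle g,p-q\rangle+\langle w,p-q\rangle.$$
Eliminating $\langle g,p-q\rangle$, we obtain
$$S-\bar\Psi=\sigma Q-K+\bar B-\sigma\langle w,p-q\rangle,\qquad\sigma=\frac{7-\rho^2}{7+\rho^2}\in[0.65,1].\tag{11}$$

**Bounding the cross term.** The Cauchy–Schwarz inequality, applied to the two summands of $w_a$, gives
$$w_a^2\le B_a\left(\frac{(\rho_a+\rho)^2g_a}{8}+\frac{(1+6\eta)^2}{3}\right)\le B_a\left(\frac{2.3^2}{320}+\frac{1.15^2}{3}\right)\le\frac{B_a}{2}.$$
A second application, followed by the inequality of arithmetic and geometric means, gives
$$\sigma|\langle w,p-q\rangle|\le\sigma\chi\sqrt{\bar B/2}\le\bar B+\frac{\sigma^2\chi^2}{8}.$$
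Substituting into (11),
$$S-\bar\Psi\ge\left(0.92\,\sigma-0.54-\frac{\sigma^2}{8}\right)\chi^2.$$
The coefficient is increasing on $[0.65,1]$ and exceeds $0.005$ at $\sigma=0.65$. Hence $S\ge\bar\Psi$. ∎
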